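# Minimax identification of the gain system with multi-threshold quantized observations and symmetric noise of unknown shape

Claude

*Autonomous unpublished manuscript*

**Abstract** The optimal thresholds and quantization values for identifying a gain system depend on the noise density. This paper asks what an $L$-level sensor can guarantee when the i.i.d. noise is only known to be symmetric with variance at most $\sigma^2$. The parameter lies in a known interval, the inputs are deterministic and bounded with energy $S_k\to\infty$, and the thresholds may be randomized. For every $L\ge2$, the minimax mean-square error is shown to be asymptotic to $W_L\sigma^2/S_k$, where $1/W_L$ is the value of a convex variational problem. It is attained by a projection recursion that never estimates the noise law. The least favorable density is unique and log-concave. It has compact support and infinite Fisher information, so it is never Gaussian. Nevertheless, the minimax constants interlace with the optimal $2N$-level Gaussian constants $R_N^*$ of Guo and Zhao: $R_{N+1}^*<W_{2N+2}<R_N^*$ for all $N\ge1$. With two additional thresholds, an explicit scheme does better under every such noise than the optimal Gaussian scheme does under Gaussian noise of variance $\sigma^2$.

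**Keywords** system identification, multi-threshold quantization, minimax estimation, least favorable noise, dither, convergence rate

## 1 Introduction

Least squares needs very little knowledge of the noise, since its mean-square error depends on the variance alone. Moreover, the Gaussian density has the smallest Fisher information among densities of a given variance. With exact measurements, designing for Gaussian noise therefore amounts to designing for the worst case.

Quantized output systems [1] behave differently, because a threshold is informative only where the noise has enough density. Guo and Zhao [2] identified a gain system using $2N-1$ thresholds placed symmetrically about the predicted output. For Gaussian noise they optimized the thresholds and the quantization values together, and obtained error constants $\sigma^2R_N^*$ with
$$\pi/2=R_1^*>R_2^*>\cdots\to1 .$$
Their Remark 1 allows any symmetric noise with known variance and continuous density. However, the optimal scheme uses the density itself, and a density that vanishes near the chosen thresholds violates the hypothesis of their rate theorem. This suggests a question. *If only symmetry and a variance bound are known, what replaces $R_N^*$, and how many thresholds does the missing knowledge cost?*

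Sharp constants for adaptive quantizers are available when the shape of the noise is known. Refs. [3, 4] gave efficient recursive algorithms, and Ref. [5] found the high-resolution information loss for a given density. Ref. [6] showed that the best binary threshold for symmetric noise can be off-center. One-bit limits for log-concave noise were established in [7], and an unknown scale was treated in [8]. A sensor that processes its past measurements can reach the unquantized Cramér–Rao bound [9]; the sensors here are memoryless.

For unknown distributions, Lau and Scarlett [10] determined the order of the one-bit sample complexity under moment constraints. They proved that a variance bound without symmetry forces an extra logarithmic factor. The saddle-point approach used below originates with Huber [11]. It was carried over to recursive estimation in [12, 13], and early work on robust quantization is surveyed in [14]. To our knowledge, these works give neither the minimax constant nor the least favorable noise for several adaptive thresholds under a variance constraint.

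This paper solves that problem for every number of levels. A concave-majorant argument reduces the search for the worst noise to log-concave densities. Duality then yields a random quantizer whose first two moments obey a pointwise identity. This identity controls the recursion of [2] under all admissible noises at once. A Riccati equation gives explicit quantizers with the same identity and a slightly weaker constant, which leads to the interlacing with $R_N^*$. The explicit construction starts from the dithered Gaussian compander of Feng et al. [15].

Section 2 states the problem. Section 3 studies the least favorable noise and the corresponding quantizer. Section 4 gives the algorithm, proves that it is minimax, and compares it with the Gaussian scheme. Section 5 contains examples and Section 6 concludes. Estimates for Gaussian quantizers are proved in the Appendix.

## 2 Problem formulation

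The system is
$$y_k=\phi_k\theta+d_k,\qquad k\ge1, \tag{1}$$
with scalar input $\phi_k$, unknown gain $\theta$ and noise $d_k$.

**Assumption 1.** $\theta\in\Theta=[-\bar\theta,\bar\theta]$, where $0<\bar\theta<\infty$ is known.

**Assumption 2.** The $d_k$ are i.i.d. Their law $\nu$ belongs to the class $\mathcal D_\sigma$ of laws symmetric about zero with variance at most $\sigma^2$. Only $\sigma>0$ is known.

**Assumption 3.** The inputs are known and deterministic, $|\phi_k|\le\bar\phi<\infty$, and $S_k=\sum_{i=1}^k\phi_i^2\to\infty$.

**Remark 1.** The noise need not have a density. Assumption 3 includes the bounded persistent excitations of [2].

An *$L$-level scheme* may use a random seed independent of the noise. At time $k$ it chooses a measurable partition of $\mathbb R$ into at most $L$ sets, depending on the seed and the earlier observations, and observes which set contains $y_k$. Its estimate $\hat\theta_k$ is a function of the seed and the first $k$ observations. With $\tilde\theta_k=\hat\theta_k-\theta$, the quantity to be determined is
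$$W_L=\inf_{\text{schemes}}\ \limsup_{k\to\infty}\ \frac{S_k}{\sigma^2}\sup_{\theta\in\Theta,\ \nu\in\mathcal D_\sigma}E\tilde\theta_k^2,\qquad L\ge2 . \tag{2}$$

For a continuous density $f$ with distribution function $F$, put
$$I_L(f)=\sup_{-\infty=t_0\le\cdots\le t_L=\infty}\ \sum_{i=1}^L\frac{(f(t_{i-1})-f(t_i))^2}{F(t_i)-F(t_{i-1})},\qquad \kappa_L=\inf_f\ \operatorname{Var}(f)\,I_L(f). \tag{3}$$
Here $f(\pm\infty)=0$, cells of probability zero are omitted, and the infimum is over all continuous densities of finite variance. The functional $I_L$ is convex and is at most the Fisher information.

Let $\mathcal Q_L$ be the set of nondecreasing right-continuous real functions on $\mathbb R$ with at most $L$ values. If $Q\in\mathcal Q_L$ equals $\rho_i$ on $[t_{i-1},t_i)$, define
$$H(f,Q)=2\int f\,dQ-\int Q^2f\,dx=\sum_i\Big[2\rho_i\big(f(t_{i-1})-f(t_i)\big)-\rho_i^2\big(F(t_i)-F(t_{i-1})\big)\Big].$$
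The Cauchy–Schwarz inequality gives
$$\Big(\int f\,dQ\Big)^2\le I_L(f)\int Q^2f\,dx,\qquad H(f,Q)\le I_L(f). \tag{4}$$
If $H(f,Q)=I_L(f)$, then on every cell of positive probability
$$\rho_i=\frac{f(t_{i-1})-f(t_i)}{F(t_i)-F(t_{i-1})}. \tag{5}$$

The standard Gaussian density and distribution function are denoted by $g$ and $G$.

## 3 The least favorable noise

### 3.1 Existence and uniqueness

If $I_2(f)<\infty$, then $f^2\le I_2(f)F(1-F)$. Also, $f$ vanishes on every interval where $F$ is constant. Hence $f=J\circ F$ for a continuous function $J$ on $[0,1]$ with $J(0)=J(1)=0$, and
$$I_L(f)=I_L[J]:=\sup\sum_i\frac{(J(u_i)-J(u_{i-1}))^2}{u_i-u_{i-1}}. \tag{6}$$
The supremum is over partitions of $[0,1]$ into at most $L$ intervals.

Conversely, let $J\not\equiv0$ be continuous and concave, with $J(0)=J(1)=0$. Then $x_J(u)=\int_{1/2}^udv/J(v)$ is the quantile function of a continuous density $f=J\circ F$. This density is log-concave because $(\log f)'=J'(F)$; the correspondence is classical [16]. Its variance is
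$$\mathcal V(J)=\int_0^1\!\!\int_0^1\frac{\min(u,v)-uv}{J(u)J(v)}\,du\,dv . \tag{7}$$

**Lemma 1.** Let $f$ be a continuous density with finite variance and $I_2(f)<\infty$. There is a continuous log-concave density $f^*$ such that
$$I_L(f^*)\le\sup_{Q\in\mathcal Q_L}H(f,Q),\qquad \operatorname{Var}(f^*)\le\operatorname{Var}(f).$$
The variances are equal only if $f$ is a translate of $f^*$.

*Proof.* Let $J^*$ be the least concave majorant of $J$, and let $f^*$ be the corresponding density. On the interval $\{0<F<1\}$, the map $T=x_{J^*}\circ F$ has derivative $J(F)/J^*(F)\in[0,1]$, and it transports $f$ to $f^*$. The formula $\operatorname{Var}X=\frac12E(X-X')^2$, with $X'$ an independent copy of $X$, gives the variance inequality. It also shows that equality forces $T'\equiv1$.

Now take a partition in (6) for $J^*$. Suppose that a node $u_i$ has $J(u_i)<J^*(u_i)$. It lies in an interval $(\alpha,\beta)$ on which $J^*$ is affine and at whose ends $J^*=J$. The sum is a continuous convex function of $u_i$ on $[\max(\alpha,u_{i-1}),\min(\beta,u_{i+1})]$. We may therefore move $u_i$ to one end of this interval without decreasing the sum. The node then either satisfies $J=J^*$ or merges with a neighbor.

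After finitely many such moves, $J=J^*$ at all nodes. Choose $t_i$ with $F(t_i)=u_i$, and define $\rho_i$ by (5). These values are nondecreasing, by concavity of $J^*$. They define $Q\in\mathcal Q_L$ for which $H(f,Q)$ equals the final sum. ∎

**Theorem 1.** For every $L\ge2$,
$$\kappa_L=\min\{\mathcal V(J):\ J\text{ continuous and concave},\ J(0)=J(1)=0,\ I_L[J]\le1\}\in(0,1]. \tag{8}$$
Up to location and scale, exactly one density attains $\kappa_L$ in (3). Its version $f_L$ with mean zero and variance one is symmetric and log-concave.

*Proof.* We have $I_L[cJ]=c^2I_L[J]$ and $\mathcal V(cJ)=c^{-2}\mathcal V(J)$. By Lemma 1 and (4), $\kappa_L$ is therefore the infimum in (8). It is at most $I_L(g)\le1$.

Every feasible $J$ is concave and satisfies $0\le J\le\sqrt{u(1-u)}$. Thus a minimizing sequence has a pointwise convergent subsequence with feasible limit. By Fatou's lemma the limit is a minimizer, and so $\kappa_L>0$.

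The feasible set is convex. Since $1/(st)$ is strictly convex on $(0,\infty)^2$, the minimizer is unique. It is then invariant under $u\mapsto1-u$. Finally, the equality case of Lemma 1 shows that every minimizer of (3) comes from a concave $J$. ∎

### 3.2 Shape of the noise and the corresponding quantizer

The following property is all that the identification algorithm will need.

**Definition 1.** A random element $\mathsf Q$ of $\mathcal Q_L$ is *balanced with constant* $\kappa>0$ if there are $0<a<\infty$ and an even continuous function $\tau$, positive on $(-a,a)$ and zero elsewhere, such that for all $x\in\mathbb R$
$$E\,\mathsf Q(x)=\int_0^x\tau(t)\,dt,\qquad \kappa\,E\,\mathsf Q(x)^2=2\tau(x)+\min(x^2,a^2)-2 . \tag{9}$$

**Theorem 2.** Let $L\ge2$, and let $F_L$ be the distribution function of $f_L$.

i) There is $\delta_L>0$ such that
$$\delta_LF_L(1-F_L)\le f_L^2\le\kappa_LF_L(1-F_L). \tag{10}$$
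The support of $f_L$ is a bounded interval $[-a_L,a_L]$. On it, $f_L(x)$ lies between two positive multiples of $a_L-|x|$. The Fisher information of $f_L$ is infinite.

ii) There is a balanced random element of $\mathcal Q_L$ with constant $\kappa_L$, for which $a=a_L$ and
$$\tau(x)=\frac1{f_L(x)}\int_x^{a_L}tf_L(t)\,dt,\qquad |x|<a_L .$$

*Proof.* Write $f=f_L=J\circ F$ and $\kappa=\kappa_L$. Let $\{f>0\}=(-a,a)$, where $a=\infty$ is not yet excluded.

*Step 1: a dual inequality.* Put $h_0=f$. Choose smooth compactly supported densities $h_1,h_2,\dots$ such that every continuous compactly supported density is the uniform limit of a subsequence with supports in a common compact set. These $h_j$ have finite Fisher information, since $h_j'^2\le2\|h_j''\|_\infty h_j$. Set
$$B(h,Q)=H(h,Q)-\kappa\int(2-x^2)h\,dx,$$
which is linear in $h$. For any convex combination $h$ of $h_0,\dots,h_n$, Lemma 1 gives
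$$\sup_{Q\in\mathcal Q_L}H(h,Q)\ge\frac{\kappa}{\operatorname{Var}(h)}\ge\kappa\Big(2-\int x^2h\,dx\Big).$$
That is, $\sup_QB(h,Q)\ge0$.

Consequently, the convex hull of the vectors $(B(h_j,Q))_{0\le j\le n}$ meets $(-1/n,\infty)^{n+1}$. Otherwise a separating hyperplane would give a convex combination $h$ with $\sup_QB(h,Q)\le-1/n$. Hence there is a random $Q_n\in\mathcal Q_L$, with finitely many realizations, such that
$$EB(h_j,Q_n)>-1/n,\qquad 0\le j\le n .$$

By (4), $H(h_j,Q)\le2I_L(h_j)-\frac12\int Q^2h_j\,dx$. Therefore $\sup_nE\int Q_n^2h_j\,dx<\infty$ for each $j$, and so $\sup_nE\int_{-r}^rQ_n^2\,dx<\infty$ for each $r$. Monotonicity gives
$$\sup_{|x|\le r}Q(x)^2\le\int_{-r-1}^{r+1}Q^2\,dx. \tag{11}$$
A locally uniformly bounded sequence in $\mathcal Q_L$ has a subsequence converging in $L^2_{\rm loc}$ to an element of $\mathcal Q_L$. Thus the laws of the $Q_n$ are tight in that topology, and a subsequence converges in law to a random $Q\in\mathcal Q_L$.

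For $j\ge1$, the variables $\int h_j\,dQ_n=-\int h_j'Q_n\,dx$ are bounded in $L^2$, so their means converge along this subsequence. Fatou's lemma for the quadratic term gives $EB(h_j,Q)\ge0$. It also gives $E\int Q^2f\,dx<\infty$ and $E\int_{-r}^rQ^2\,dx<\infty$.

Put $\psi(x)=EQ(x)$ and $M(x)=EQ(x)^2$. Both are locally bounded, by (11). By the choice of the $h_j$,
$$\mu:=2\,d\psi-\big(M+\kappa(2-x^2)\big)dx$$
is a nonnegative measure.

*Step 2: equality on the support.* By (4) and $\int Mf\,dx<\infty$, all terms of $\int f\,d\mu$ are finite, and
$$0\le\int f\,d\mu=EH(f,Q)-\kappa\le0 .$$
Hence $Q$ almost surely maximizes $H(f,\cdot)$, and $\mu$ vanishes on $(-a,a)$. In particular $\psi$ is continuous there, so each fixed point of $(-a,a)$ is almost surely not a jump of $Q$. By (11) and dominated convergence, $M$ is continuous there too. Thus $w=\psi'$ is continuous and
$$2w=M+\kappa(2-x^2)\quad\text{on }(-a,a). \tag{12}$$

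The score $s=-f'/f$ exists outside a countable subset of $(-a,a)$, which the jumps of $Q$ almost surely avoid. Suppose that $Q$ jumps from $\rho^-$ to $\rho^+$ at $t\in(-a,a)$. As a function of this jump location,
$$H(f,Q)=(\rho^+-\rho^-)\big[2f(t)+(\rho^++\rho^-)F(t)\big]+\text{const}. \tag{13}$$
Maximality gives $\rho^++\rho^-=2s(t)$. Hence $d(Q^2)=2s\,dQ$ on $(-a,a)$, and taking expectations gives $dM=2sw\,dx$.

Together with (12), this yields $(fw)'=-\kappa xf$ almost everywhere, with $fw$ locally absolutely continuous. Therefore
$$f(x)w(x)=\kappa\int_x^atf(t)\,dt+c . \tag{14}$$
Letting $x\to a$ and using $w\ge0$ shows that $c\ge0$. So $w>0$ on $(-a,a)$. It follows that *the jump points of maximizers of $H(f,\cdot)$ are dense in $(-a,a)$*.

*Step 3: proof of i).* First, $J$ is strictly concave. Otherwise some maximizer jumps at a point $t$ near which $s$ is constant. Then (13) is constant near $t$, so small displacements of this jump give maximizers with the same values. For the adjacent nodes $\alpha<u=F(t)<\beta$, (5) gives
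$$J(\alpha)-J(u)=\rho^-(u-\alpha),\qquad J(u)-J(\beta)=\rho^+(\beta-u)$$
for all $u$ in an interval. Differentiating yields $\rho^-=-J'(u)=\rho^+$, a contradiction.

Every partition into at most $L-1$ intervals contains an interval $[\alpha,\beta]$ of length at least $1/(L-1)$. Bisecting it increases the sum (6) by
$$\frac{\big(2J(\frac{\alpha+\beta}2)-J(\alpha)-J(\beta)\big)^2}{\beta-\alpha}.$$
By strict concavity and compactness, this is at least some $\delta>0$. Thus $I_{L-1}(f)\le\kappa-\delta$.

Now delete an interior node $u$, with neighbors $\alpha$ and $\beta$, from a maximizing partition. The sum decreases by at least $\delta$. Concavity gives $\rho^-\ge-J(u)/u$ and $\rho^+\le J(u)/(1-u)$. The decrease therefore satisfies
$$\delta\le(\rho^+-\rho^-)^2\,\frac{(u-\alpha)(\beta-u)}{\beta-\alpha}\le\frac{J(u)^2}{u(1-u)} .$$
Such nodes are dense, so the lower bound in (10) holds. The upper bound is $I_2(f)\le\kappa$.

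By (10), $a=\int_{1/2}^1du/J<\infty$. For $0\le x<a$, both $a-x=\int_{F(x)}^1du/J$ and $f(x)$ are comparable to $\sqrt{1-F(x)}$. The Fisher information is $\int_0^1J'^2du$. If it were finite, then $J(u)^2\le u\int_0^uJ'^2=o(u)$ as $u\to0$, contrary to (10).

*Step 4: proof of ii).* Since $a<\infty$, (12) shows that $w$ is bounded. As $f(a)=0$, we get $c=0$ in (14). Thus $w=\kappa\tau$, with $\tau$ as stated. This function is even. It satisfies $\tau(x)\le a(a-|x|)$, because $f$ is nonincreasing on $[0,a]$. Hence $\tau$ extends continuously by zero, and (12) gives $M(x)\to\kappa(a^2-2)$ as $|x|\uparrow a$.

By (5), $\int Qf\,dx=0$ almost surely. Since $\psi-\psi(0)$ is odd on $(-a,a)$, this implies $\psi(0)=0$. Let $\mathsf Q=Q/\kappa$ on $(-a,a)$, extended to $\mathbb R$ by its limits at the two ends. Then (9) holds. ∎

**Remark 2.** The noise that is hardest for $L$ levels has infinite Fisher information under exact measurement. The proof shows the reason. The thresholds of optimal quantizers are dense in its support, so a threshold must remain useful arbitrarily close to the edge.

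## 4 Identification with unknown noise distribution

### 4.1 Identification algorithm

Let $\mathsf Q_1,\mathsf Q_2,\dots$ be independent copies of a balanced element of $\mathcal Q_L$, independent of the noise. Starting from any $\hat\theta_0\in\Theta$ and $P_0>0$, set
$$\hat\theta_k=\Pi_\Theta\{\hat\theta_{k-1}+P_k\phi_kq_k\}, \tag{15}$$
$$P_k^{-1}=P_{k-1}^{-1}+\phi_k^2, \tag{16}$$
$$q_k=\sigma\,\mathsf Q_k\big((y_k-\phi_k\hat\theta_{k-1})/\sigma\big), \tag{17}$$
where $\Pi_\Theta$ is the projection onto $\Theta$.

**Remark 3.** Evaluating (17) requires comparing $y_k$ with at most $L-1$ thresholds. The recursion is that of [2] with $\gamma=1$. The difference is that the threshold offsets and the values are drawn at each step from a fixed law, and a single draw need not be symmetric.

### 4.2 Properties of the identification algorithm

**Theorem 3.** Let Assumptions 1–3 hold, and let the quantizer be balanced with constant $\kappa$. Then algorithm (15)–(17) satisfies $\tilde\theta_k\to0$ almost surely, and
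$$\limsup_{k\to\infty}\ S_k\sup_{\theta\in\Theta,\ \nu\in\mathcal D_\sigma}E\tilde\theta_k^2\le\sigma^2/\kappa .$$

*Proof.* By scaling we may take $\sigma=1$. All constants and $o(\cdot)$ terms below are uniform in $\theta$ and $\nu$.

Put $\alpha_k=P_k\phi_k^2$. Then $P_k=(1-\alpha_k)P_{k-1}\to0$, $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. We use the following elementary fact. Let $A>0$, $B\ge0$ and $x_k\ge0$. If $A\alpha_k\le1$ and $x_k\le(1-A\alpha_k)x_{k-1}+B\alpha_k$ for $k>k_0$, then
$$x_k\le B/A+x_{k_0}\exp\Big(-A\sum_{k_0<j\le k}\alpha_j\Big). \tag{18}$$
If instead $A>1$ and $x_k\le(1-A\alpha_k)x_{k-1}+BP_k\alpha_k$, then (18) applies to $x_k/P_k$ with $A-1$ in place of $A$. This is because $1-A\alpha_k\le(1-\alpha_k)(1-(A-1)\alpha_k)$.

Let $\Psi(x)=\int_0^x\tau$, and define
$$m(\omega)=-E\Psi(d_1-\omega),\qquad v(\omega)=E\,\mathsf Q_1(d_1-\omega)^2,\qquad b=m'(0).$$
Symmetry gives $m(0)=0$. By (9), the functions $m'\ge0$ and $v$ are uniformly bounded and equicontinuous as $\nu$ varies.

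Put $D=E\min(d_1^2,a^2)\le1$. Since $\Psi(x)^2\ge c_0\min(x^2,a^2)$ for some $c_0>0$, we have $v(0)\ge c_0D$. Taking expectations in (9) gives $2b-1=\kappa v(0)+1-D$. Hence
$$2b-1\ge\kappa v(0),\qquad 2b-1\ge\min(1,\kappa c_0)>0 . \tag{19}$$
In particular, there is $c>0$ with $\omega m(\omega)\ge c\omega^2$ for $|\omega|\le2\bar\theta\bar\phi$.

Write $\omega_k=\phi_k\tilde\theta_{k-1}$ and $\Delta_k=P_k\phi_kq_k$. The projection gives $|\tilde\theta_k|\le|\tilde\theta_{k-1}+\Delta_k|$. With $\mathcal F_{k-1}$ denoting the past,
$$E[\tilde\theta_k^2\mid\mathcal F_{k-1}]\le\tilde\theta_{k-1}^2-2P_k\omega_km(\omega_k)+P_k\alpha_kv(\omega_k). \tag{20}$$
Thus $e_k=E\tilde\theta_k^2$ satisfies $e_k\le(1-2c\alpha_k)e_{k-1}+o(\alpha_k)$, and (18) gives $e_k\to0$. Also $\sum_kP_k\alpha_k\le\sum_k(P_{k-1}-P_k)<\infty$. By (20) and the supermartingale convergence theorem, $\tilde\theta_k^2$ converges almost surely, and its limit must be zero.

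As in [2], a higher moment controls the nonlinear part of the drift. Choose an integer $r\ge2$ with $2rc>1$. Let $\Lambda$ be the even $C^2$ function that equals $x^{2r}$ on $[-2\bar\theta,2\bar\theta]$ and has constant second derivative outside. It is increasing in $|x|$, and $\Lambda''(x)\le C_1\min(1,x^2)$.

The variable $Z_k=\sup_x|\mathsf Q_k(x)|$ is independent of $\mathcal F_{k-1}$. By (9) and monotonicity, $EZ_k^2<\infty$. The expected second-order remainder in the Taylor expansion of $\Lambda(\tilde\theta_{k-1}+\Delta_k)$ is therefore at most
$$C_2P_k\alpha_k\Big(e_{k-1}EZ_1^2+E\big[Z_1^2\min(1,P_k^2\bar\phi^2Z_1^2)\big]\Big)=o(P_k\alpha_k).$$
It follows that
$$E\tilde\theta_k^{2r}\le(1-2rc\alpha_k)E\tilde\theta_{k-1}^{2r}+o(P_k\alpha_k),$$
and (18) gives $E\tilde\theta_k^{2r}=o(P_k)$.

Finally, for each $\varepsilon>0$, equicontinuity gives $C_\varepsilon$ such that
$$\omega m(\omega)\ge(b-\varepsilon)\omega^2-C_\varepsilon\omega^{2r},\qquad v(\omega)\le v(0)+\varepsilon+C_\varepsilon\omega^2 .$$
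Substituting in (20), we obtain for all large $k$
$$e_k\le\big(1-2(b-\varepsilon)\alpha_k\big)e_{k-1}+(v(0)+2\varepsilon)P_k\alpha_k .$$
For small $\varepsilon$, (18) and (19) yield
$$\frac{e_k}{P_k}\le\frac{v(0)+2\varepsilon}{2b-1-2\varepsilon}+o(1)\le\frac1\kappa+O(\varepsilon)+o(1).$$
Since $P_kS_k\to1$, the proof is complete. ∎

The next result shows that the constant cannot be improved, even by a scheme that knows the noise law and uses cells that are not intervals.

**Theorem 4.** Let Assumptions 1–3 hold and $L\ge2$. If $d_1/\sigma$ has density $f_L$, then every $L$-level scheme satisfies, for every $k$,
$$\sup_{\theta\in\Theta}E\tilde\theta_k^2\ge\big(\kappa_LS_k/\sigma^2+\pi^2/\bar\theta^2\big)^{-1}. \tag{21}$$
Consequently $W_L=1/\kappa_L$, and algorithm (15)–(17) with the quantizer of Theorem 2 attains the infimum in (2).

*Proof.* Take $\sigma=1$, $f=f_L$ and $s=-f'/f$. For a measurable partition $A_1,\dots,A_L$, let $p_i(t)=\int_{A_i}f(y-t)\,dy$. These functions are $C^1$, since $f$ is absolutely continuous with integrable derivative. Also $p_i'=0$ wherever $p_i=0$.

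Fix $t$, and put $\rho_i=p_i'/p_i$ for the indices with $p_i>0$. The usual likelihood-ratio argument (cf. [17]) gives
$$\sum_i\frac{p_i'^2}{p_i}=\sum_i\int_{A_i-t}(2\rho_is-\rho_i^2)f\,dx\le\int\max_i(2\rho_is-\rho_i^2)f\,dx=H(f,Q)\le\kappa_L .$$
Here $Q(x)$ is the $\rho_i$ nearest to $s(x)$. It can be taken in $\mathcal Q_L$ because $s$ is nondecreasing.

Condition on the seed. The conditional scores of successive observations have mean zero, so their Fisher informations add. The first $k$ observations thus carry information at most $\kappa_LS_k$ about $\theta$.

We now use the van Trees inequality [18]. For a $C^1$ prior vanishing at the ends of $\Theta$, it bounds the Bayes mean-square error below by the reciprocal of the sum of the mean observation information and the prior information. The prior $\bar\theta^{-1}\cos^2(\pi\theta/(2\bar\theta))$ has information $\pi^2/\bar\theta^2$. Averaging over the seed gives (21). Theorems 2 and 3 give the matching upper bound. ∎

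### 4.3 Comparison with the optimal Gaussian scheme

The quantizer in Theorem 2 was obtained by compactness. We now give an explicit way to turn an unbiased quantizer of a Gaussian variable into a balanced one.

**Proposition 1.** Let $Q^0$ be a random element of $\mathcal Q_L$ with $EQ^0(z)=z$ for all $z$. Suppose that $M_0(z)=EQ^0(z)^2$ is even and that
$$U=E\int(Q^0(z)-z)^2g(z)\,dz<\infty .$$
For $0<\kappa<1/(1+U)$, take a maximally extended solution, for $x\ge0$, of
$$2z'(x)=2+\kappa M_0(z(x))-x^2,\qquad z(0)=0 . \tag{22}$$
Then $z'$ has a first zero $a\in(0,\infty)$. Put $z(x)=z(a)$ for $x>a$, and extend $z$ as an odd function. Then $\mathsf Q(x)=Q^0(z(x))$ is balanced with constant $\kappa$.

*Proof.* A fixed point is almost surely not a jump of $Q^0$. By (11) and dominated convergence, $M_0$ is finite and continuous. So (22) has a solution, and $z'(0)\ge1$.

Suppose that $z'$ never vanishes. Then $z$ increases to infinity. If its interval of existence is bounded, this follows from maximality. Otherwise it follows from $\kappa M_0(z(x))>x^2-2$.

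Let $T$ be the odd extension of the inverse of $z$. By (22),
$$2+\kappa M_0-T^2=2/T'\ge4-2T'.$$
Since $T'>0$, we have $T^2\le2+\kappa M_0$, so $T\in L^2(g)$. Gaussian integration by parts gives
$$\kappa(1+U)-2\ge\int(T^2-2T')g\,dz=\int(T(z)-z)^2g\,dz-1\ge-1 .$$
This contradicts the choice of $\kappa$, so $a$ exists. With $\tau=z'$, (9) follows from (22) and the evenness of $M_0$. ∎

Let $R_N^*$ be the minimum of $R(N)$ in [2, Theorem 7] for standard Gaussian noise. It is the reciprocal of the largest sum in (3) for $f=g$, over symmetric partitions into $2N$ cells.

Let $D_L$ be the least mean-square distortion of an $L$-level quantizer of a standard Gaussian variable. The Gaussian score is $x$, so $I_L(g)=1-D_L$. The optimal $L$-level quantizer of a log-concave density is unique [19, Theorem 5.1], and for $g$ it is therefore symmetric. Hence
$$R_N^*=\frac1{I_{2N}(g)}=\frac1{1-D_{2N}} . \tag{23}$$

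**Theorem 5.** Let Assumptions 1–3 hold, and put $C=\sqrt3\,\pi/2$. For every $N\ge1$,
$$W_{2N+2}<1+\frac{C}{(2N+8/7)^2}<R_N^*<W_{2N}. \tag{24}$$
In particular,
$$W_2>R_1^*>W_4>R_2^*>W_6>R_3^*>\cdots .$$
The second quantity in (24) is guaranteed, uniformly over $\Theta$ and $\mathcal D_\sigma$, by algorithm (15)–(17) with the explicit $(2N+2)$-level quantizer given by (A3) and (22).

*Proof.* By Theorems 1 and 2, $g$ is not a minimizer in (3). So $\kappa_{2N}<I_{2N}(g)$, which by Theorem 4 and (23) is the last inequality.

Lemma A4 gives $D_{2N}\ge C/(2N+8/7)^2$. Since $R_N^*>1+D_{2N}$, the middle inequality follows.

For $L\ge3$, Lemma A3 provides a quantizer $Q^0$ as in Proposition 1 with $U<C/(L-6/7)^2$. By Proposition 1 and Theorem 3, the algorithm guarantees any constant larger than $1+U$. Hence
$$W_L\le1+U<1+\frac{C}{(L-6/7)^2},\qquad L\ge3 . \tag{25}$$
Taking $L=2N+2$ completes the proof. ∎

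**Corollary 1.** Under Assumptions 1–3, for every $L\ge3$,
$$1+\frac{C}{(L+15/7)^2}<W_L<1+\frac{C}{(L-6/7)^2}.$$
Thus $W_L=1+\sqrt3\,\pi/(2L^2)+O(L^{-3})$, and $W_{2N}-R_N^*=O(N^{-3})$.

*Proof.* Combine (24), (25) and $W_L\ge W_{L+1}$. ∎

**Remark 4.** Relative to least squares, quantization costs a fraction of order $L^{-2}$. The further cost of facing an unknown symmetric noise instead of Gaussian noise is only $O(L^{-3})$.

## 5 Examples

1) *Binary-valued observations.* For $L=2$, the constraint in (8) is $J\le\sqrt{u(1-u)}$, and this bound is itself the minimizer. Its quantile function is $\arcsin(2u-1)$. Therefore
$$\kappa_2=\frac{\pi^2}4-2,\qquad W_2=\frac4{\pi^2-8}\approx2.1395 .$$
With $c=\sqrt{\kappa_2}$, the least favorable density is $f_2(x)=\frac c2\cos(cx)$ on $|x|\le\pi/(2c)$. The same law underlies the sine quantizer for a bounded parameter range [20].

By (5), a jump of the minimax quantizer at $x$ has height $1/f_2(x)$. Its location therefore has density $\tau f_2$. Explicitly, draw $T$ with density
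$$\frac{\pi/2-t\sin t-\cos t}{2\kappa_2},\qquad |t|<\pi/2,$$
and set
$$\mathsf Q(x)=\begin{cases}\ \ c^{-1}\tan(\pi/4+T/2),&cx\ge T,\\ -c^{-1}\tan(\pi/4-T/2),&cx<T.\end{cases}$$

2) *Several thresholds.* Table 1 brackets $W_{2N}$. The Gaussian constants are quoted from Table 1 of [2], whose rows are labeled by the number $N-1$ of positive thresholds. The last column evaluates (25), rounded upward.

**Table 1** Bounds on the minimax constant

| Levels $2N$ | Lower bound $R_N^*$ | Upper bound (25) |
|---|---|---|
| 4 | 1.1331 | 1.2755 |
| 6 | 1.0616 | 1.1029 |
| 8 | 1.0357 | 1.0534 |
| 10 | 1.0234 | 1.0326 |
| 12 | 1.0166 | 1.0220 |

## 6 Conclusion

For the gain system with bounded deterministic inputs of divergent energy and i.i.d. symmetric noise of bounded variance, the minimax constant of $L$-level identification is $1/\kappa_L$. A projection recursion with randomized thresholds attains it. The worst noise is log-concave, compactly supported and of infinite Fisher information. Even so, two additional thresholds more than compensate for giving up the Gaussian assumption.

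For $L\ge3$ we have a variational formula and close bounds for $W_L$, but no closed form. In that range the exactly minimax quantizer is only shown to exist, while the explicit one is within $O(L^{-3})$ of optimal. Vector parameters and feedback inputs are not treated here.

## Appendix

Put $K(v)=g(G^{-1}(v))$, and let $C=\sqrt3\,\pi/2$ be the Panter–Dite constant of the Gaussian law. The substitution $x=\sqrt3\,G^{-1}(v)$ turns $g(x)\,dx$ into $2\sqrt3\,\pi K(v)^2dv$. Hence, if $e(x)=\sqrt3\,Y(v)$, then over corresponding intervals
$$\int e^2g\,dx=12C\int K^2Y^2\,dv . \tag{A1}$$

**Lemma A1.** Let $p$ be smooth, positive and bounded on an open interval $I\subset(0,1)$, and put $V_p=p\,(1/p)''$. If $Y$ has locally bounded variation and $pY\in L^2(I)$, then
$$\min_c\int_Ip^2(Y-c)^2dv=\sup_{\eta\in C_c^\infty(I)}\Big\{2\int_Ip\eta\,dY-\int_I(\eta'^2+V_p\eta^2)\,dv\Big\}.$$

*Proof.* Put $\xi=(p\eta)'/p$. Integration by parts shows that the expression in braces equals $-2\int\xi pY\,dv-\int\xi^2dv$. The functions $\xi$ are exactly the elements of $C_c^\infty(I)$ orthogonal to $p$, and they are dense in $p^\perp\subset L^2(I)$. The supremum is thus the squared norm of the projection of $pY$ onto $p^\perp$. ∎

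**Lemma A2.** With $y=\min(v,1-v)$, we have $y^{-2}\le V_K(v)\le2y^{-2}$.

*Proof.* Let $z=|G^{-1}(v)|$, so that $y=1-G(z)$. From $K'^2=z^2$ and $KK''=-1$ we get $V_K=h(z)^{-2}$, where $h(z)=g(z)/\sqrt{1+2z^2}$. Now $h'=-g\rho$ with $\rho=z(3+2z^2)(1+2z^2)^{-3/2}$, and
$$1-\rho^2=\frac{(1+z^2)(1-2z^2)^2}{(1+2z^2)^3},\qquad 1-2\rho^2=\frac{1-12z^2-12z^4}{(1+2z^2)^3}.$$
So $1-G-h$ decreases to zero on $[0,\infty)$. The function $\sqrt2\,h-(1-G)$ starts at $\pi^{-1/2}-1/2>0$, first increases, and then decreases to zero. Therefore $h\le y\le\sqrt2\,h$. ∎

The next quantizer uses the shifted compander thresholds of [15], where the leading constant $C$ appears. Theorem 5 needs a correction term that is valid for each finite number of levels.

Let $m=L-1$, let $s$ be uniform on $(0,1)$, and put
$$v_l=\frac{l+s}m,\qquad t_l=\sqrt3\,G^{-1}(v_l),\qquad 0\le l<m, \tag{A2}$$
$$Q^0(x)=\sum_{l=0}^{m-1}\frac{\sqrt3}{mK(v_l)}\Big(\mathbf 1_{\{x\ge t_l\}}-1+G(t_l)\Big). \tag{A3}$$

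**Lemma A3.** For $L\ge3$, $Q^0$ satisfies the hypotheses of Proposition 1, with $U<C/(L-6/7)^2$.

*Proof.* Averaging over $s$ gives
$$EQ^0(x)=\int\big(\mathbf 1_{\{x\ge t\}}-1+G(t)\big)dt=x .$$
Replacing $s$ by $1-s$ reflects the quantizer, so $M_0$ is even.

Let $Y(v)=(Q^0(x)-x)/\sqrt3$. Then $K\,dY=m^{-1}\sum_l\delta_{v_l}-dv$. Every realization of $Q^0$ has Gaussian mean zero, so the minimum in Lemma A1, with $p=K$ and $I=(0,1)$, is attained at $c=0$.

Give $C_c^\infty(0,1)$ the norm $\|\eta\|^2=\int(|\eta'|^2+V_K|\eta|^2)\,dv$, and let $\|\cdot\|_*$ be the dual Hilbert norm. By (A1) and Lemma A1,
$$U=12C\int_0^1\|\ell_s\|_*^2\,ds,\qquad \ell_s(\eta)=\frac1m\sum_l\eta(v_l)-\int_0^1\eta\,dv .$$
The map $s\mapsto\ell_s$ is bounded and continuous, and has mean zero. Its other Fourier coefficients are the functionals $e_\omega(\eta)=\int\eta(v)e^{i\omega v}dv$ with $\omega=2\pi jm$, $j\ne0$. Parseval's identity gives
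$$U=24C\sum_{j\ge1}\|e_{2\pi jm}\|_*^2 . \tag{A4}$$

For a real Lipschitz function $\chi$, integration by parts gives
$$e_\omega(\eta)=\int e^{i\omega v}\Big[-\frac{1-\chi}{i\omega}\,\eta'+\Big(\chi+\frac{\chi'}{i\omega}\Big)\eta\Big]dv .$$
Take $\chi(v)=\chi_0(\omega\min(v,1-v))$ with $\chi_0(t)=1/(t^2+3/2)$. The Cauchy–Schwarz inequality and Lemma A2 yield
$$\|e_\omega\|_*^2\le\frac1{\omega^2}-\frac2{\omega^3}\int_0^{\omega/2}\big(2\chi_0-\chi_0^2-t^2\chi_0^2-t^2\chi_0'^2\big)dt .$$
With $\beta=\sqrt{3/2}$, the same integral over $(0,\infty)$ equals
$$\frac\pi\beta-\frac\pi{4\beta^3}-\frac\pi{4\beta}-\frac\pi{8\beta^3}=\frac\pi{\sqrt6}.$$
The integrand is at most $2\chi_0-t^2\chi_0^2\le t^{-2}$, so the part beyond $\omega/2$ is at most $2/\omega$. Thus
$$\|e_\omega\|_*^2\le\frac1{\omega^2}-\frac{2\pi}{\sqrt6\,\omega^3}+\frac4{\omega^4}.$$
Summing in (A4) gives
$$U\le\frac C{m^2}\Big(1-\frac{\sqrt6\,\zeta(3)}{\pi^2m}+\frac1{15m^2}\Big).$$
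Here $\sqrt6\,\zeta(3)/\pi^2>0.298$. For $m\ge2$, the bracket is therefore less than
$$1-\frac2{7m}+\frac3{49m^2}-\frac4{343m^3}\le\Big(1+\frac1{7m}\Big)^{-2}.$$
Since $m+1/7=L-6/7$, the lemma follows. ∎

**Lemma A4.** For $N\ge1$, $D_{2N}\ge C/(2N+8/7)^2$.

*Proof.* The optimal Gaussian quantizer is symmetric. In the variable $v$, it therefore divides $(0,1/2)$ into $N$ cells.

On each cell $I$, apply Lemma A1 to $(p,Y)=(K,G^{-1})$ and to $(p,Y)=(v,\log v)$. In both cases $p\,dY=dv$. In the second case $V_p=2/v^2\ge V_K$, by Lemma A2. Hence
$$\min_c\int_IK^2(G^{-1}-c)^2dv\ge\min_c\int_Iv^2(\log v-c)^2dv .$$
Substitute $v=\frac12e^{-x/3}$ on the right, sum over the cells, and use (A1). This gives
$$D_{2N}\ge C\varepsilon_N^2/9, \tag{A5}$$
where $\varepsilon_N^2$ is the least $N$-level distortion of the density $e^{-x}$ on $(0,\infty)$.

We bound $\varepsilon_N$ through the classical recursion for this density (cf. [21]). We have $\varepsilon_1=1$, the sequence is strictly decreasing, and memorylessness gives
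$$\varepsilon_{N+1}^2=\min_{t,c}\Big\{\int_0^t(x-c)^2e^{-x}dx+e^{-t}\varepsilon_N^2\Big\}.$$
The minimum is attained at some $t=2\ell\in(0,\infty)$. Stationarity gives $t-c=\varepsilon_N$ and $1-c=e^{-t}(1+t-c)$. Substituting these relations shows that the minimum is $c^2$, so $c=\varepsilon_{N+1}$. Solving for $c$, with $r_1=\ell\coth\ell-1$, we obtain
$$\varepsilon_N=\ell+r_1,\qquad \varepsilon_{N+1}=\ell-r_1 .$$

Lambert's continued fraction for $\ell\coth\ell$ gives positive numbers $r_j$ with $r_j=\ell^2/(2j+1+r_{j+1})$. Since $\ell\le1$, all $r_j\le1/3$, and so $r_j>\ell^2/(2j+3)>r_{j+1}$. Consequently
$$\frac35\le\frac{r_2}{r_1}=\frac{3+r_2}{5+r_3}\le1 .$$
Also $r_1\le\ell/3$ and $\ell+r_1\le1$, so $r_1\le1/4$. The product $P=\varepsilon_N\varepsilon_{N+1}=r_1(3+r_2-r_1)$ therefore satisfies
$$0\le3r_1-P\le\tfrac25r_1^2,\qquad P\ge2.9\,r_1 .$$

Put $n_N=3/(2\varepsilon_N)$. Then $n_{N+1}-n_N=3r_1/P\ge1$, and
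$$n_{N+1}-n_N-1\le\frac{2r_1^2}{5P}\le\frac P{21}=\frac3{28\,n_Nn_{N+1}}\le\frac3{28}\Big(\frac1{n_N}-\frac1{n_{N+1}}\Big).$$
Summing from $n_1=3/2$ gives $n_N\le N+\frac12+\frac1{14}=N+\frac47$. Hence $\varepsilon_N\ge3/(2N+8/7)$, and (A5) completes the proof. ∎
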